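# The Gap of the Bound LB* for Fault-Tolerant *p*-Center on Random Planar Instances, and the Density of Multiple Disc Coverings

Claude

*Autonomous unpublished manuscript*

In the fault-tolerant *p*-center problem, every client must be close to $\alpha$ open facilities. We study how the gap of the linear programming bound $LB^*$ depends on $\alpha$ for two families of random instances in the unit square. In the first, the clients are dense and there are $\lambda p$ random sites, where $(\log p)^9\le\lambda=\alpha^{o(1)}$ and $\alpha\le p^{1/3}$. We prove that the relative gap is $\alpha^{-3/4+o(1)}$. In the second, $\alpha$ is fixed and $N$ random points are both clients and sites, with $1\ll p\ll N/\log N$. The ratio of the optimum to $LB^*$ then tends to $\sqrt{\Theta_\alpha/\alpha}$, where $\Theta_\alpha$ is the least density of an $\alpha$-fold covering of the plane by equal discs. Finally, we prove that $\Theta_\alpha-\alpha$ tends to infinity, with no lattice assumption, and we prove the analogous statement for multiple packings.

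*Key words*: facility location; *p*-center; fault tolerance; integrality gap; multiple covering

## 1. Introduction

We are given $N$ clients, $M$ sites, and integers $\alpha\le p$. The *fault-tolerant p-center problem* (Krumke 1995, Khuller et al. 2000) asks for the least radius $r$ for which the system

$$\sum_j y_j\le p,\qquad \sum_{j:\,d_{ij}\le r}y_j\ge\alpha\quad(i=1,\dots,N)$$

has a solution $y\in\{0,1\}^M$. We call this radius $Opt$. Allowing $y\in[0,1]^M$ gives the bound $LB^*$ of Elloumi et al. (2004). For $\alpha=1$, Gaar and Sinnl (2022) show that their lifting procedure leads to the same bound.

On planar instances, Elloumi et al. found gaps of a few percent for $\alpha=1$, and no gap in their tests with $\alpha=3$. This raises two questions. How fast does fault tolerance close the gap? Does the loss from integrality become negligible, even when counted in facilities per disc?

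Let $U$ be the unit square. Our first result determines the rate when the sites are random and not too numerous.

**Theorem 1.** *Let the sites be $M=\lambda p$ independent uniform points of $U$. Let the clients lie in $U$, with every point of $U$ within $p^{-2}$ of a client. Assume $(\log p)^9\le\lambda\le\alpha^{1/20}$ and $\alpha\le p^{1/3}$. With probability tending to one as $p\to\infty$,*

$$c\,\alpha^{-3/4}\lambda^{-3/5}\ \le\ \frac{Opt}{LB^*}-1\ \le\ C\,\alpha^{-3/4}\sqrt{\log p}.$$

*In particular, the gap is $\alpha^{-3/4+o(1)}$ when $\lambda=\alpha^{o(1)}$.*

Here and below, $c$ and $C$ are positive absolute constants, and $A\lesssim B$ means $A\le CB$.

When sites are plentiful, the question becomes geometric. A *$k$-fold covering* is a family of unit discs, with repetitions allowed, that covers every point of the plane at least $k$ times. Its density is $\pi$ times the number of centers per unit area, and $\Theta_k$ is the infimum of these densities. In a *$k$-fold packing*, every point is interior to at most $k$ discs. Cutting out a large square and repeating it shows that periodic families suffice for both problems.

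**Theorem 2.** *Let $N$ independent uniform points of $U$ be both the clients and the sites. Fix $\alpha$, and let $p\to\infty$ with $p\log N/N\to0$. Then $Opt/LB^*\to\sqrt{\Theta_\alpha/\alpha}$ in probability.*

Thus a disc that holds $\alpha$ facilities in the relaxation must hold $\Theta_\alpha$ on average in an integer solution. We show that the difference is unbounded.

**Theorem 3.** *For all large $k$,*

$$k+c\sqrt{\frac{\log k}{\log\log k}}\ \le\ \Theta_k\ \le\ k+Ck^{1/4}\sqrt{\log k}.$$

*Moreover, every $k$-fold packing has density at most $k-c\sqrt{\log k/\log\log k}$.*

Kershner (1939) proved that $\Theta_1=2\pi/\sqrt{27}$. G. Fejes Tóth (1976) proved that $\Theta_k\ge\frac\pi3\csc\frac{\pi}{3k}$, which exceeds $k$ by only $O(1/k)$. For lattices, Bolle (1984) gives an excess of at least $ck^{1/4}$. We know of no earlier unbounded lower estimate for general coverings.

Theorem 2 is elementary and follows the approach of Zemel (1985); Ahn et al. (1988) study the analogous question for the median problem. Our upper bounds use classical stratified sampling (Beck and Chen 1987). The new contributions are the lower bounds.

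Two obstacles prevent us from quoting the disc discrepancy bounds of Beck (1987) and Montgomery (1994). Those bounds use more than one radius, because the Fourier transform of a disc has zeros. They also concern the mean square error, whereas the excess of a covering is a mean absolute error. We handle the zeros by comparing two Bessel functions, an idea related to the lattice argument of Parnovski and Sobolev (2001). We handle absolute errors by counting in Theorem 1, and by using many scales in Theorem 3, in the spirit of Roth (1954) and Halász (1981).

In §2 we prove the upper bounds and Theorem 2. In §3 we count nearly coincident and nearly tangent circles. The two lower bounds follow in §4 and §5, and §6 states what remains open.

## 2. Upper Bounds and the Limit Ratio

Put $r_0=\sqrt{\alpha/(\pi p)}$. If every point of $U$ is within $h$ of a client, integrating the covering constraints over $U$ gives

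$$LB^*\ge r_0-h.\tag{1}$$

**Lemma 1.** *Take $M\le p^2$ uniform sites, a radius $r\le1/10$, and an integer $g$ with $rg\ge C$ and $g^2\le M/(C\log p)$. With probability $1-o(1)$, some set of $g^2(1+O(r))$ sites has at least $\pi r^2g^2-C\sqrt{rg\log p}$ members in every disc of radius $r$ centered in $U$.*

Proof. Divide $U$ into $g^2$ squares, and divide each square within $2r$ of the boundary into nine. With probability $1-o(1)$ every cell contains a site. Select the first site in each cell. Given the cells of all sites, the selected points are independent and uniform in their cells.

A disc that leaves $U$ meets only subdivided cells and has a quarter of its area in $U$. It therefore contains more than $\pi r^2g^2$ selected points. For a disc inside $U$, the expected count is at least $\pi r^2g^2$, and only $O(rg)$ cells meet its boundary. Apply Hoeffding's inequality to the discs of radius $r-2p^{-2}$ centered on a grid of mesh $p^{-2}$, and take a union bound. □

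Give each selected site the weight $\alpha/(\pi r^2g^2-C\sqrt{rg\log p})$. When this weight is at most one, we obtain a fractional solution of value

$$\frac{\alpha}{\pi r^2}\Big(1+O(r)+O\big((rg)^{-3/2}\sqrt{\log p}\big)\Big).$$

Under the hypotheses of Theorem 1 we have $r_0\le1/\alpha$. Choose the least $g$ for which the lemma guarantees $\alpha$ points, and open all selected sites. This gives

$$Opt\le r_0\big(1+C\alpha^{-3/4}\sqrt{\log p}\big),$$

which with (1) proves the upper bound of Theorem 1. Choosing instead $g^2\asymp M/\log p$ gives

$$LB^*\le r_0\Big(1+O\big(\alpha^{-1}+(\alpha\lambda)^{-3/4}\log^{5/4}p\big)\Big)=r_0\big(1+o(\alpha^{-3/4}\lambda^{-3/5})\big).\tag{2}$$

The same sampling, for unit discs on a torus of side between 10 and 11, proves the upper bound of Theorem 3.

Proof of Theorem 2. Fix a small $\varepsilon>0$ and divide $U$ into squares of side $h\asymp\varepsilon r_0$. With probability $1-o(1)$, the least number of points in a square tends to infinity.

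Give one site per square the weight $\alpha h^2/(\pi(r-2h)^2)$, multiplied by five within $2r$ of the boundary. Together with (1), this shows that $LB^*=r_0(1+O(\varepsilon))$.

The discs of radius $Opt+2h$ about an optimal solution cover $U$ at least $\alpha$ times. Repeating them periodically gives $\pi p(Opt+2h)^2\ge\Theta_\alpha$. Conversely, scale a periodic covering of density at most $\Theta_\alpha+\varepsilon$. Keep the discs that meet $U$ and project their centers onto $U$. Each square receives boundedly many centers, which we move to distinct sites in that square. Hence $Opt=r_0\sqrt{\Theta_\alpha/\alpha}\,(1+O(\varepsilon))$. □

## 3. Counting Pairs of Circles

From now on the radius is one. Let $P$ be a multiset that is periodic under $L\mathbb Z^2$, with $L\ge10$, and let $\operatorname{avg}$ denote the mean over a period. Write $B$ for the unit disc and $B(x,s)$ for the disc of radius $s$ about $x$. Put

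$$F(x)=|P\cap B(x,1)|-k,\qquad E=\operatorname{avg}|F|.$$

The symbol $\sum'$ denotes $L^{-2}$ times a sum over pairs $q,q'\in P$, with $q$ in one period and $q'=q$ allowed. We write $d=|q-q'|$. Let $a_\xi$ be the Fourier coefficients of the counting measure of $P$, so that $\sum'h(q-q')=\sum_\xi|a_\xi|^2\hat h(\xi)$. Define

$$W(t)=\sum_\xi|a_\xi|^2(1+|\xi|)^{-1/2}e^{-t^2|\xi|^2}.$$

Part (a) below is the standard energy estimate of Falconer (1985).

**Lemma 2.** *For $0<t\le3$:*

(a) $\sum'\mathbf 1[\,|d-2|\le t\,]\lesssim tW(t)$.

(b) $\sum'\mathbf 1[\,d\le t\,]\lesssim t^{3/2}W(t)$.

(c) $W(t)\lesssim k^2+t^{-5/2}\operatorname{avg}F^2$.

(d) *If every disc of radius $\varphi\le1$ contains at most $\rho\varphi^2$ points, then $W(\varphi^{4/3})\lesssim\rho^2$.*

Proof. Let $g_t$ be the Gaussian with transform $e^{-t^2|\xi|^2}$. Let $\sigma_R$ be the uniform probability measure on the circle of radius $R$. Its transform is the Bessel function $J_0(R|\xi|)$.

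(a) We have $\sigma_2*g_t\gtrsim1/t$ where $|d-2|\le t$, and $|J_0(s)|\lesssim(1+s)^{-1/2}$.

(b) Use $\mathbf 1[d\le t]\lesssim t^2g_{2t}$ and $(1+s)^{1/2}e^{-t^2s^2}\lesssim t^{-1/2}$.

(c) Recall that $J_i(s)=\sqrt{2/(\pi s)}\,\big(\cos(s-\frac{i\pi}2-\frac\pi4)+O(1/s)\big)$. Wherever $\cos(s-3\pi/4)=0$, we have $\cos(4s-\pi/4)=-1/\sqrt2$. Hence, beyond some constant $s_0$,

$$J_0(4s)\le-c\,s^{-1/2}+C\,s^{1/2}J_1(s)^2.$$

Insert this into

$$\sum_\xi|a_\xi|^2J_0(4|\xi|)e^{-t^2|\xi|^2}\ge0,$$

which holds because $\sigma_4*g_t\ge0$. The coefficient of $F$ at $\xi\ne0$ is $2\pi a_\xi J_1(|\xi|)/|\xi|$. By Parseval's identity,

$$W(t)\lesssim\sum_{|\xi|\le s_0}|a_\xi|^2+t^{-5/2}\operatorname{avg}F^2.$$

The first sum is at most a constant times the mean square of the number of points in a small fixed disc. It is therefore $O(k^2+\operatorname{avg}F^2)$.

(d) Summing over $s=2^it\le1$, we have

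$$W(t)\lesssim\sum_s s^{1/2}\,{\sum}'g_s(q-q')\lesssim\sum_s s^{1/2}\rho^2\max(1,\varphi^2/s^2)\lesssim\rho^2(1+\varphi^2t^{-3/2}).\quad\square$$

We also use an elementary estimate. Two annuli of radius one and half-width $\delta\le1/2$, with centers at distance $d$, overlap in area $O(\omega(d))$, where

$$\omega(d)=\Big(\frac{\delta^2}{d+\delta}+\frac{\delta^2}{\sqrt{|2-d|+\delta}}\Big)\mathbf 1[d\le3].\tag{3}$$

## 4. The Lower Bound for Random Sites

We show that one half of an unusually thin covering nearly determines the positions of the other half. Random sites contain no subset with this property.

Proof of the lower bound in Theorem 1. Let $k=\alpha$, let $\Lambda$ be a large constant, and let $c_1$ be much smaller than $1/\Lambda$. By (2), it suffices to exclude $Opt\le r_0(1+c_1k^{-3/4}\lambda^{-3/5})$.

Suppose that this inequality holds. Rescale so that $r_0(1+2c_1k^{-3/4}\lambda^{-3/5})$ becomes one, and repeat $U$ periodically. An optimal solution, padded to $p$ sites, gives a $k$-fold covering $P$ with $p\asymp kL^2$ and

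$$E\le5c_1\sqrt{k\delta},\qquad\text{where }\delta=k^{-1/2}\lambda^{-6/5}.$$

*A prediction rule.* Fix a nonzero smooth radial function $\psi_0$ of integral zero, supported in $B(0,1/2)$. Put $\psi=\delta^{-2}\psi_0(\cdot/\delta)$ and $f=\mathbf 1_B*\psi*\psi$. Then $f$ is bounded and supported within $\delta$ of the unit circle, and $\|f\|_2^2\asymp\delta$. Since $\hat\psi_0(\xi)=O(|\xi|^2)$, the Fourier transforms of $f$ and $\mathbf 1_B*\psi$ are $O(\delta^{3/2})$.

Let $h=\Lambda\sqrt{k\delta}$. For a periodic set $P_1$, let $H$ be the function $2\sum_{q\in P_1}f(\cdot-q)$ truncated to $[-h,h]$, and define

$$\Omega(P_1)=\{x:\ H*f(x)\le-\|f\|_2^2/2\}.$$

By Parseval's identity, this set occupies a fraction $O(\delta h^2)=O(\Lambda^2\lambda^{-12/5})$ of the torus.

*Properties of the sites.* With probability $1-o(1)$ the following hold. The sums run over pairs of distinct sites.

(i) Every unit disc contains $O(\lambda k)$ sites.

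(ii) The pairs with $\min(d,|2-d|)\le k^{-1/4}$ contribute at most $(k\delta)^2$ to $\sum'\omega(d)$.

(iii) $\sum'\omega(d)^2=o(k\delta^2)$.

(iv) There are no disjoint sets of sites $P_1,P_2$ with $|P_1|+|P_2|\le p$, $|P_2|\ge0.45p$ and $P_2\subset\Omega(P_1)$.

Property (i) is a Chernoff bound. The sums in (ii) and (iii) have expectations $O((k\delta)^2\lambda^2k^{-1/8})$ and $O(k\delta^2\lambda^{-2/5}\log p)$, so Markov's inequality applies. For (iv), fix the indices of both sets and reveal $P_1$ first. The total failure probability is at most

$$(2e\lambda)^p\,(C\Lambda^2\lambda^{-12/5})^{0.45p}=o(1).$$

By (i), $\operatorname{avg}F^2\lesssim\lambda kE$. Lemma 2(c) then gives $W(t)\lesssim k^2$ for $t\ge k^{-1/4}$. Sum parts (a) and (b) over dyadic $t$, and use (ii) for the remaining distinct pairs. The diagonal contributes $O(k\delta)$. For pairs in $P$ we obtain

$${\sum}'\omega(d)\lesssim(k\delta)^2.\tag{4}$$

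*Splitting the covering.* Give the $p$ points of $P$ independent fair signs $s_q$, and let $P_1$ consist of the positive points. Then

$$2\sum_{q\in P_1}f(\cdot-q)=S+F*\psi*\psi,\qquad S=\sum_qs_qf(\cdot-q).$$

Consequently $|H-S|\le\min(|F*\psi*\psi|,2h)+S^2/h$. By (4) and the fourth-moment bound for random signs, $\mathbb E\operatorname{avg}S^4\lesssim(k\delta)^2$. Hence

$$\mathbb E\operatorname{avg}|H-S|^2\lesssim(\Lambda c_1+\Lambda^{-2})\,k\delta.$$

By (iii), all but $o(p)$ points of $P$ have no other site within $2\delta$. For these points the discs $B(q,\delta)$ are disjoint, and

$$|(H-S)*f(q)|^2\lesssim\delta^{-2}\int_{B(q,\delta)}|(H-S)*\mathbf 1_B*\psi|^2.$$

By Parseval's identity, the expected sum of the left sides is $O((\Lambda c_1+\Lambda^{-2})p\delta^2)$.

Finally, $S*f(q)$ equals $s_q\|f\|_2^2$ plus a centered term of variance $O(\sum_{q'\ne q}\omega(d)^2)$. By (iii), these variances total $o(p\delta^2)$. Thus, for suitable $\Lambda$ and $c_1$, the expected number of points with

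$$\big|H*f(q)-s_q\|f\|_2^2\big|>\|f\|_2^2/2$$

is below $0.05p$. Some choice of signs therefore places at least $0.45p$ negative points in $\Omega(P_1)$. This contradicts (iv). □

## 5. The Lower Bound for Arbitrary Coverings

**Proposition 1.** *Suppose that $P$ is periodic and every unit disc contains $O(k)$ of its points. Then $E\gtrsim\sqrt{\log k/\log\log k}$ for large $k$.*

This implies the remaining parts of Theorem 3. For a covering or a packing, $E$ is the absolute difference between its density and $k$. Packings satisfy the hypothesis automatically. For a covering, divide the torus into squares of side between $1/2$ and $1$. Nine unit discs cover the 1-neighborhood of a square. If a square has more than $9k$ centers, replace their discs by $k$ copies of these nine. The new covering satisfies the hypothesis and is no denser.

The proof of the proposition runs as follows. If $E$ is small, then local averages of $F$ are nearly constant at some scale. At that scale, the jump of $F$ across a circle must be canceled by a nearly tangent circle facing the other way. We show that there are too few such tangencies.

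We may assume $E\le\sqrt{\log k}$. Then $P$ has $\asymp k$ points per unit area, and Lemma 2(c) gives

$$W(t)\lesssim k^2\qquad(t\ge k^{-1/4}).\tag{5}$$

We use the parameters

$$\eta=10^{-4},\quad\theta_*=k^{-\eta},\quad b=\theta_*^6,\quad\varphi_0=k^{-1/10},\quad\delta_*=k^{-1+2\eta},\quad Q=\log k.$$

For $q\in P$, put $t_q(x)=1-|q-x|$ and $e_q(x)=(q-x)/|q-x|$. Let $n(x,u;s,\varphi)$ be the number of points $q$ with $|t_q(x)|\le s$ and $\angle(e_q(x),u)\le\varphi$.

### 5.1. Nearly Exact Tangencies

Call $q,q'$ *tangent at $x$* if $|t_q|,|t_{q'}|\le\delta_*$ and $\angle(e_q,-e_{q'})\le\varphi_0$. Let $\mu(x)$ be the largest number of disjoint pairs tangent at $x$.

**Lemma 3.** $\operatorname{avg}\mu\le k^{-1/300}$.

Proof. Choose a maximum matching at each $x$, measurably and periodically. Weight each pair by the area on which it is matched. Assign to the pair a dyadic number $\varphi\lesssim\varphi_0$ with $\varphi^2\asymp|2-d|+\delta_*$. By (3), its weight is $O(\delta_*^2/\varphi)$. By the cosine rule, $q'=q-2e_q(x)+O(\varphi)$ wherever the pair is matched.

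For each $\varphi$, divide the torus into cells of side $\asymp\varphi$. The *class* of a point is the number of points in its cell, rounded down to a power of two. The *type* of a pair consists of $\varphi$ and its two classes. There are $O(\log^3k)$ types.

Fix a type of total weight $\sigma k\delta_*L^2$, and suppose $\sigma\ge\sqrt\varphi$. Keep only pairs of this type, and repeatedly delete points of weighted degree below $c\sigma\delta_*$. At least half the weight survives, on a set $P'$.

For $q\in P'$, the directions $e_q(x)$ in which $q$ is matched within $P'$ have measure $\gtrsim\sigma$. So the $C\varphi$-neighborhood $A_q$ of its partners has area $\gtrsim\sigma\varphi$. This set lies in an annulus of radius two and width $O(\varphi)$ about $q$.

Also, $q$ has partners $q_1,\dots,q_\ell$ with $\ell\asymp\sigma/\varphi$ and $\varphi|i-j|\lesssim|q_i-q_j|\le2$. By (3), the sets $A_{q_i}$ and $A_{q_j}$ overlap in area $O(\varphi/(1+|i-j|))$. The Cauchy–Schwarz inequality gives

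$$\Big|\bigcup_iA_{q_i}\Big|\gtrsim\frac{(\ell\sigma\varphi)^2}{\ell\varphi\log k}\asymp\frac{\sigma^3}{\log k}.$$

The partners of the $q_i$ have the same class as $q$. Thus $\gtrsim\sigma^3/(\varphi^2\log k)$ cells of this class lie within distance five of $q$. They contain $O(k)$ points in all, so the cell of $q$ contains $O(k\varphi^2\sigma^{-3}\log k)$ points.

Apply Lemma 2(a) and (d) to $P'$, with $t=\varphi^{4/3}$. Multiplying the resulting number of pairs by their maximum weight gives

$$\sigma k\delta_*\lesssim\frac{\delta_*^2}{\varphi}\,\varphi^{4/3}k^2\sigma^{-6}\log^2k.$$

Hence $\sigma^7\lesssim k^{2\eta-1/30}\log^2k$. This also holds when $\sigma<\sqrt\varphi$. Summing $\sigma k\delta_*$ over the types proves the lemma. □

### 5.2. A Directional Filter

Fix a unit vector $u$ and a number $\theta\in[\theta_*,1]$. Let $G_\tau$ be the centered Gaussian density with variance $\tau$ along $u$ and $\tau/\theta^2$ across $u$. Let $\gamma_\tau$ be the one-dimensional Gaussian density of variance $\tau$. Put $\phi_q=\angle(e_q(x),u)$ and $v_q=\cos^2\phi_q+\theta^{-2}\sin^2\phi_q$. Summing over the points with $|t_q(x)|\le1/2$, define

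$$Y_s(x)=\sum_q\frac{\cos^3\phi_q}{v_q}\,\gamma_{s^2v_q}(t_q),\qquad D_\theta(x,u)=k\theta+\sum_q\frac{v_q^{-3/4}}{b\,(1+|t_q|/b)^{3/2}}.$$

Thus $Y_s$ is a signed count of the circles near $x$ whose normal is close to $\pm u$. Termwise comparison gives $|Y_b|\lesssim D_\theta$.

Moving $x$ by $O(b)$ and $u$ by $O(\theta)$ changes $D_\theta$ by a bounded factor. The cutoff is harmless here, since the terms with $|t_q|\ge1/4$ total $O(k\sqrt b)$.

**Lemma 4.** *There is a periodic function $R\ge0$, independent of $u,\theta,s$, with $\operatorname{avg}R\lesssim k\theta_*^2$, such that for $s\le b\theta_*$,*

$$|Y_s-Y_b|\le I_s+R,\qquad I_s=\int_{s^2}^{(b\theta_*)^2}|F*\partial_u^3G_\tau|\,d\tau.$$

Proof. If $|t_q|\le1/2$, replace the disc about $q$ by its tangent half-plane at the boundary point nearest $x$. Discard the other discs. The convolution of this half-plane with $\partial_u^3G_\tau$ at $x$ is

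$$\cos^3\phi_q\;\gamma''_{\tau v_q}(t_q)=\frac{2\cos^3\phi_q}{v_q}\,\partial_\tau\gamma_{\tau v_q}(t_q).$$

Summing over $q$ and integrating over $s^2\le\tau\le b^2$ gives $2(Y_b-Y_s)$.

It remains to bound the errors. Put $\rho=\sqrt\tau/\theta_*\le1$, so that $|\partial_u^3G_\tau(y)|\lesssim\tau^{-5/2}e^{-|y|^2/(4\rho^2)}$. At tangential distance $z\le1$, a disc and its half-plane differ by a strip of width at most $z^2$. Each replacement therefore causes an error $O(\tau^{-5/2}\rho^3e^{-ct_q^2/\rho^2})$. The same bound holds for discarded discs, because $\partial_u^3G_\tau$ has integral zero.

Summed over $q$ and integrated over $0<\tau\le b^2$, these bounds have mean $O(kb\theta_*^{-4})$. Finally, the range $(b\theta_*)^2\le\tau\le b^2$, which is omitted from $I_s$, has a majorant of mean $O(E\theta_*^{-9})$ by the same kernel bound. Let $R$ be the sum of the two majorants. □

**Lemma 5.** *We have $\operatorname{avg}\int D_\theta\,du\lesssim k\theta$ and $\operatorname{avg}\int D_\theta^2\,du\lesssim k^2\theta^{3/2}$.*

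Proof. The first bound follows from $\int v_q^{-3/4}du\lesssim\theta$.

For the second, let $b\le s\le1/2$ and $b\le\varphi\le1/10$, and put $a=\min(s,\varphi)$. Two points are both counted by $n(x,u;s,\varphi)$ only if $d\lesssim\max(s,\varphi)$. The set of such $(x,u)$ has measure $O(s\varphi a/(d+a))$. For $s\le\varphi$ this follows from (3). For $s>\varphi$, it holds because $e_q$ must be within $O(\varphi/d)$ of the direction of $\pm(q'-q)$.

By Lemma 2(b) and (5), the mean square of $n$ is $O(k^2s^2\varphi^{3/2})$. Larger angles are covered by boundedly many small ones. Summing over dyadic $s\ge b$ and $\varphi\ge\theta$, the root mean square of $D_\theta$ is at most a constant times

$$k\theta+\sum_{s,\varphi}(\theta/\varphi)^{3/2}(b/s)^{1/2}k\varphi^{3/4}\lesssim k\theta^{3/4}.\quad\square$$

### 5.3. Choosing a Place, a Direction, and a Scale

Let $\Lambda\ge3$ and $\varepsilon\le1$ be constants to be fixed later. Implied constants will not depend on them.

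Let $\mathcal L$ be the measure on pairs $(x,u)$ given by arc length on the circles, with $u$ the inner normal at $x$. Draw $(x_0,u)$ from $\mathcal L$, normalized over one period. Let $\mathcal N(x,u)$ be the set of pairs within distance $b$ of $x$ and within angle $\theta$ of $u$, and put $m_\theta=b^{-2}\mathcal L(\mathcal N)$. Clearly $m_\theta\lesssim D_\theta$.

For $g\ge0$, let $g^\#$ be the supremum of $g$ over $\mathcal N$. Then

$$\mathbb E\,[g/m_\theta]\lesssim(k\theta)^{-1}\operatorname{avg}\int g^\#\,du.\tag{6}$$

To see this, use cells of dimensions about $b\times b\times\theta$, each contained in the neighborhood $\mathcal N$ of all its points. On a cell, $m_\theta\ge b^{-2}\mathcal L(\text{cell})$. Its contribution to the expectation is therefore $O(b^2\sup g/(kL^2))$, and summing gives (6).

We need three local quantities. The first two are the averages

$$\langle h\rangle=b^{-2}\int\frac{h(x)\,dx}{(1+|x-x_0|/b)^3},\qquad[h]=b^{-2}\int_{B(x_0,3b)}h\ \lesssim\ \langle h\rangle.$$

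The third is $\Gamma_\theta=b^{-2}\sum1/\beta$. This sum runs over pairs $q,q'$ and crossing points $z\in B(x_0,4b)$ of their circles such that

$$\angle(e_q(z),u)\le3\theta,\qquad\beta=\angle(e_q(z),-e_{q'}(z))\in[\varphi_0/2,\,2\Lambda\theta].$$

At such a crossing $2-d\asymp\beta^2$. Lemma 2(a) and (5), summed over dyadic $\beta$, give $\operatorname{avg}\int\Gamma_\theta^\#du\lesssim\Lambda k^2\theta^2$.

Put $\theta_j=Q^{-20j}$ for $0\le j\le J$, where $J\asymp\log k/\log\log k$ is the largest index with $\theta_J\ge\theta_*$. Write $D_j=D_{\theta_j}(x_0,u)$ and $\delta_j=\varepsilon/D_j$. Let $F^\pm$ be the positive and negative parts of $F$. Using the Gaussians for $\theta=\theta_j$, define

$$A_j^\pm=F^\pm*G_{\delta_j^2/2},\qquad\bar A_j^\pm=A_j^\pm*G_{8Q^2\delta_j^2},\qquad\Delta_j^\pm=\sqrt{\bar A_j^\pm}-\sqrt{A_j^\pm}*G_{8Q^2\delta_j^2}.$$

Jensen's inequality gives $\Delta_j^\pm\ge0$.

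**Lemma 6.** *There exist $x_0$, $u$ and $j\ge1$ such that, with $\theta=\theta_j$ and $D=D_j$:*

(a) $m_\theta\gtrsim D$ *and* $\Gamma_\theta\lesssim\Lambda D^2$;

(b) $\langle h\rangle\lesssim\operatorname{avg}h$ *for* $h=|F|,\mu,R$;

(c) $\langle\Delta_j^\pm\rangle\lesssim\sqrt E/J$.

Proof. Choose $j$ uniformly from $\{1,\dots,J-1\}$. By (6) and Lemma 5,

$$\mathbb E[D_\theta/m_\theta]\lesssim1,\quad\mathbb E[\Gamma_\theta/m_\theta]\lesssim\Lambda k\theta,\quad\mathbb E D_\theta\lesssim k\sqrt\theta,\quad\mathbb E[\langle h\rangle/m_1]\lesssim\operatorname{avg}h/k.$$

For the third estimate we took $g=m_\theta D_\theta$. Since $m_1\lesssim D_0$ and $\mathbb ED_0\lesssim k$, Markov's inequality gives (a) and (b) with probability at least $0.99$. It also gives $D_J\le k\theta_J^{1/4}=kQ^{-5J}$ with probability $1-o(1)$.

Call $j$ *active* if $D_j\ge Q^2D_{j+1}$. We have $D_0\ge k$ and $1\le D_j/D_{j+1}\le Q^{30}$. Hence the bound on $D_J$ forces at least $J/10$ indices to be active.

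Suppose that $j$ is active and $j'>j$. Then $\delta_{j'}\ge Q^2\delta_j$ and $\theta_{j'}\le\theta_j$. So $A_{j'}^\pm=\bar A_j^\pm*G$ for some Gaussian $G$, and $\sqrt{A_{j'}^\pm}\ge\sqrt{\bar A_j^\pm}*G$.

All these Gaussians have standard deviations below $bk^{-1/2}$. Convolution with them therefore changes $\langle h\rangle$ by a factor $1+O(k^{-1/2})$ for every $h\ge0$. It follows that

$$\langle\Delta_j^\pm\rangle\le\Big\langle\sqrt{A_{j'}^\pm}\Big\rangle-\Big\langle\sqrt{A_j^\pm}\Big\rangle+O(k^{-1/2})\sqrt{\langle|F|\rangle}.$$

This telescopes over consecutive active indices, so the sum of their $\langle\Delta_j^\pm\rangle$ is $O(\sqrt{\langle|F|\rangle})$. When (b) holds, (c) thus fails for at most $J/100$ active indices. All three conditions hold together with positive probability. □

### 5.4. Completion of the Proof

Fix the choice of Lemma 6 and write $\delta=\delta_j$, so that $\delta D=\varepsilon$. Note that $\Lambda^2Q\delta\le\delta_*$. For $s\in\{\delta,Q\delta\}$, put

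$$n_s^+=n(x,u;s,2\theta),\qquad n_s^-=n(x,-u;\Lambda^2s,\Lambda\theta).$$

*Step 1. A pointwise inequality.* Let $T_s$ be the total absolute value of the negative terms of $Y_s$ not counted by $n_s^-$. Let $X_s$ count the pairs, one point from $n_s^+$ and one from $n_s^-$, that are not tangent at $x$. Removing a maximal matching of tangent pairs shows that $\min(n_s^+,n_s^-)\le\mu+\sqrt{X_s}$.

Each point counted by $n_s^+$ contributes $\gtrsim1/s$ to $Y_s$, and every term has absolute value at most $1/s$. By Lemma 4, on $B(x_0,3b)$ we have

$$n_s^+\lesssim\mu+\sqrt{X_s}+s(D+T_s+I_s+R).\tag{7}$$

The terms on the right satisfy

$$[\mu]+s[R]=o(1),\qquad s[I_s]\lesssim E,\qquad[T_s]\lesssim D/\sqrt\Lambda,\qquad[X_s]\lesssim\Lambda^3(sD)^2.\tag{8}$$

The first two bounds follow from Lemmas 3, 4 and 6(b), using $|\partial_u^3G_\tau|\lesssim\tau^{-3/2}G_{2\tau}$.

For the third, a term of $T_s$ has either $v_q\gtrsim\Lambda^2$ or $|t_q|\gtrsim\Lambda s\sqrt{v_q}$. In both cases it is $O(\Lambda^{-1/2}v_q^{-3/4}\gamma_{2s^2v_q}(t_q))$. Integrate in polar coordinates about $q$ and compare with the definition of $D$.

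For the fourth, a pair counted by $X_s(x)$ has a crossing within $O(\delta_*/\varphi_0)$ of $x$, and $\Gamma_\theta$ counts this crossing. Near a crossing of angle $\beta$, the pair is counted on an area $O(\Lambda^2s^2/\beta)$. Hence $[X_s]\lesssim\Lambda^2s^2\Gamma_\theta$, and Lemma 6(a) applies.

*Step 2. At most points, $F$ oscillates little.* Let $\zeta>0$ be a small constant. By Lemma 6, outside a subset $\mathcal B$ of $B(x_0,2b)$ of area at most $\zeta b^2$,

$$\bar A_j^\pm\lesssim E/\zeta,\qquad\Delta_j^\pm\lesssim\sqrt E/(\zeta J).$$

Put $\mathcal G=B(x_0,2b)\setminus\mathcal B$.

A nonnegative random variable $A$ with mean $\bar A$ satisfies $\mathbb E(\sqrt A-\sqrt{\bar A})^2=2\sqrt{\bar A}\,\Delta$, where $\Delta=\sqrt{\bar A}-\mathbb E\sqrt A$. By the Cauchy–Schwarz inequality, $\mathbb E|A-\bar A|\le3\bar A^{3/4}\Delta^{1/2}$.

Thus, under the density $G_{8Q^2\delta^2}$ centered at $x\in\mathcal G$, the function $F*G_{\delta^2/2}$ has mean distance $O(\zeta^{-5/4}E/\sqrt J)$ from a constant. Now write $F*\partial_u^3G_\tau=(F*G_{\delta^2/2})*\partial_u^3G_{\tau-\delta^2/2}$. The derivative removes the constant, and we obtain

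$$\big(|F*\partial_u^3G_\tau|*G_{Q^2\delta^2}\big)(x)\lesssim\tau^{-3/2}\zeta^{-5/4}E/\sqrt J\qquad(x\in\mathcal G,\ \delta^2\le\tau\le Q^2\delta^2).\tag{9}$$

*Step 3. Many circles pass near these points.* Put $n'(x)=n(x,u;Q\delta,\theta)$. Thickening the arcs counted by $m_\theta$ gives

$$b^{-2}\int_{B(x_0,2b)}n'\gtrsim Q\delta m_\theta\gtrsim Q\varepsilon.$$

On the other hand, (7) and (8) with $s=Q\delta$, together with the Cauchy–Schwarz inequality, give

$$b^{-2}\int_{\mathcal B}n'\lesssim Q\varepsilon\big(\sqrt{\zeta\Lambda^3}+\zeta+\Lambda^{-1/2}\big)+E+o(1).$$

Recall that $E=o(Q)$. If $\Lambda$ is large and $\zeta$ is small in terms of $\Lambda$, it follows that

$$b^{-2}\int_{\mathcal G}n'\gtrsim Q\varepsilon.\tag{10}$$

*Step 4. These circles cannot be canceled.* Let $Z$ have density $G_{Q^2\delta^2}$, and let $\mathcal E$ be the event $|Z|\le\sqrt\delta/2$. By Chebyshev's inequality, $\mathcal E$ fails with probability $o(1/Q)$.

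On $\mathcal E$, the number $t_q(x+Z)$ is within $\delta/4$ of $t_q(x)+e_q(x)\cdot Z$ for every $q$ counted by $n'(x)$. The latter variable is normal, with mean at most $Q\delta$ in absolute value and standard deviation $\asymp Q\delta$. Hence

$$\mathbb E\,[\,n_\delta^+(x+Z)\mathbf 1_{\mathcal E}\,]\gtrsim n'(x)/Q.\tag{11}$$

Apply (7) with $s=\delta$. Since $n_\delta^+$ is an integer, the term $\delta D=\varepsilon$ can be absorbed into the left side when $\varepsilon$ is small. Also $\sqrt{X_\delta}\le X_\delta$. Thus

$$n_\delta^+\lesssim\mu+X_\delta+\delta(T_\delta+R+I_{Q\delta})+\delta(I_\delta-I_{Q\delta}).$$

Insert this into (11) and integrate over $\mathcal G$. Bound the last term by (9) and the others by (8). By (10),

$$\varepsilon\lesssim\Lambda^3\varepsilon^2+\frac{\varepsilon}{\sqrt\Lambda}+\frac{\zeta^{-5/4}E}{\sqrt J}+o(1).$$

Fix $\Lambda$ large, and then $\varepsilon$ and $\zeta$ small. The first two terms on the right are absorbed into the left side, leaving $E\gtrsim\sqrt J$. This proves Proposition 1 and Theorem 3. □

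## 6. Conclusion

In the range of Theorem 1 with $\lambda=\alpha^{o(1)}$, fault tolerance closes the relative gap of $LB^*$ at the rate $\alpha^{-3/4+o(1)}$. In both of our models, however, the loss counted in facilities per disc grows without bound.

These results are asymptotic. They do not explain the exact equalities observed at $\alpha=3$ on finite benchmarks, and they do not improve the worst-case ratio of $LB^*$. The lower bound of Theorem 1 needs dense clients, and we have not proved it when clients and sites coincide. We have also not determined the order of $\Theta_k-k$. Theorem 1 and the lattice case both suggest $k^{1/4+o(1)}$, far above our lower bound.
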